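\documentclass[a4paper,fontsize=10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage[left=3.2cm,top=3cm,right=3.2cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eins}{\mathbf{1}}

\begin{document}
\title{When robust risk aggregation escapes the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We study the worst case expectation of a nonlinear function $f$ of $d$ risks with known marginal distributions. A deviation from a reference dependence structure is charged $\lambda/2$ times its squared Wasserstein distance. Neural networks have been proposed for this multi-marginal transport problem because discretization fails for large $d$. We ask when they, or any other method, can succeed.

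The answer is governed by a number $\kappa\in[0,1]$ attached to the reference measure: the share of the dispersion of a single risk which cannot be hedged with the other risks. We prove a regularity theorem which bounds the curvature of the dual optimizers in terms of $\kappa$, with no dependence on $d$.

Suppose that $f$ has bounded partial derivatives and a Hessian between $-\ell$ and $L$. If $\ell+L\le\kappa\lambda$, stochastic gradient descent on shallow networks finds the global optimum up to an error $\varepsilon$ per risk. The width and the numbers of samples and gradient evaluations do not depend on $d$. For every exchangeable model with a continuous factor, with $\kappa$ taken in the limit of many risks, this condition is exact: if it fails and $\ell,L>0$, every algorithm needs exponentially many evaluations of $f$. In the Gaussian one-factor model with correlation $r$, the threshold is $\ell+L=\lambda\sqrt{1-r}$.
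\end{abstract}

\section{Introduction}
\subsection{Motivation}

A firm usually knows each of its risks much better than it knows how they move together. \citet{EKP}, building on \citet{GK}, therefore keep the marginals fixed and maximize the aggregate risk over dependence structures that are near a reference model in a transportation distance. They solve the dual problem with neural networks, since linear programming needs special aggregation functions and scales badly.

Their experiments involve up to six risks. Their convergence results give no rates and do not cover the training of the networks. A credit or insurance portfolio, however, has thousands of positions. Moreover, the worst case is taken over a space in which dangerous scenarios are easily missed, so that a stable numerical answer may still understate the risk. This leads to the following question:
\begin{center}
For which reference models, aggregation functions and levels of ambiguity\\ can the worst case be computed when the number of risks is large?
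\end{center}
We give a sufficient condition which applies to general reference measures. We then show that it is also necessary in all exchangeable models with a continuous factor, which are the standard models for large homogeneous portfolios.

\subsection{Overview}

Let $X=(X_1,\dots,X_d)$ have the reference distribution $\bar\mu$, with marginals $\bar\mu_1,\dots,\bar\mu_d$. For $c(x,y)=\frac12|x-y|^2$ let $d_c$ be the corresponding optimal transport cost, and for $\lambda>0$ consider
\begin{equation}\label{eq:primal}
\phi_\lambda(f):=\max_{\mu\in\Pi(\bar\mu_1,\dots,\bar\mu_d)}\Big\{\int_{\R^d}f\,d\mu-\lambda\, d_c(\bar\mu,\mu)\Big\},
\end{equation}
where $\Pi(\bar\mu_1,\dots,\bar\mu_d)$ is the set of distributions with the given marginals. The dual problem of \citet[Corollary~2]{EKP} is to minimize, over functions $h=(h_1,\dots,h_d)$ of one variable,
\begin{equation}\label{eq:dual}
D(h):=\E\sup_{y\in\R^d}\Phi_h(X,y),\qquad
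\Phi_h(x,y):=f(y)-\lambda c(x,y)+\sum_{i=1}^d\big(h_i(x_i)-h_i(y_i)\big).
\end{equation}
We assume no algebraic structure of $f$. For $B>0$ and $\ell,L\ge0$, let $\F(B,\ell,L)$ be the set of all $f\in C^2(\R^d)$ such that
\[
|\partial_if|\le B,\qquad \partial_{ii}f\ge-\ell\quad(i=1,\dots,d),\qquad \nabla^2f\le L\,\Id .
\]
To cover kinks, we write $\F^J(B,\ell,L)$ for the maxima of $J$ such functions. The aggregate risk is of order $d$, so the natural accuracy is $\varepsilon d$, that is, $\varepsilon$ per risk.

The difficulty is the supremum in \eqref{eq:dual}. Without marginal constraints one has $h=0$, and the problem is concave as soon as $\lambda\ge L$. With them, no value of $\lambda$ makes it concave for all $h$, because the $h_i$ can cancel the quadratic penalty. The question is how much of the penalty the \emph{optimal} $h_i$ cancel.

To answer it, write $Q_R$ for the left-continuous quantile function of a random variable $R$, set $Q_i:=Q_{X_i}$, and let $X_{-i}$ be $X$ without its $i$-th entry. Define $\kappa(\bar\mu)$ as the largest $\kappa\ge0$ such that
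\begin{equation}\label{eq:kappa}
Q_R(u')-Q_R(u)\ \ge\ \kappa\,\big(Q_i(u')-Q_i(u)\big)\qquad\text{for }R=X_i-s(X_{-i}),
\end{equation}
for all $i$, all Borel functions $s:\R^{d-1}\to\R$ and all $0<u<u'<1$. In words, no hedge written on the other risks shrinks an interquantile range of $X_i$ below the fraction $\kappa$ of its length. The choice $s=0$ shows that $\kappa(\bar\mu)\le1$.

Theorem~\ref{thm:reg} states that there are dual optimizers with
\[
h_i''\ge-(1-\kappa(\bar\mu))\lambda-\ell .
\]
The search can therefore be confined to such $h$. For all of them the supremum in \eqref{eq:dual} is a concave problem, provided that
\begin{equation}\label{eq:threshold}
\ell+L\ \le\ \kappa(\bar\mu)\,\lambda .
\end{equation}
The curvature bound is easy to impose on a ReLU network with one hidden layer, where it becomes a sign constraint on the weights. Theorem~\ref{thm:alg} shows that, under \eqref{eq:threshold}, the training of such networks converges to the global optimum at a rate which does not depend on $d$.

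Theorem~\ref{thm:lower} is the converse. Let the risks be conditionally i.i.d.\ given a factor without atoms, and let $\kappa_\infty$ be the limit of $\kappa(\bar\mu)$ as $d\to\infty$. If $\ell,L>0$ and $\ell+L>\kappa_\infty\lambda$, then for some $B$ and $\varepsilon$ every algorithm needs exponentially many queries to $f$. The proof uses most of the coordinates to read off the factor, and thereby builds a nearly optimal hedge $s$ from \eqref{eq:kappa} into $f$ at almost no cost in curvature.

For example, take the Gaussian one-factor model with correlation $r$, and functions with $\|\nabla^2f\|\le L$. The curse of dimensionality can be avoided if and only if
\[
\lambda\ \ge\ \frac{2L}{\sqrt{1-r}} .
\]
Both the factor $2$ and the dependence on $r$ are caused by the marginal constraints.

Section~\ref{sec:results} contains the three theorems. Section~\ref{sec:impl} extends the algorithm to the Average Value at Risk and to Wasserstein balls; for these variants we do not determine the exact threshold. It also shows that the cost $\|x-y\|_1$ has no comparable tractable regime. In Section~\ref{sec:ex} we compute $\kappa$ for several models.

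\subsection{Related literature}

\subsubsection*{Risk aggregation}
Without a reference measure, \eqref{eq:primal} is a classical multi-marginal transport problem. \citet{AB21,AB23} show that it is NP-hard in general, and give polynomial algorithms for costs with graphical, set-optimization, or low-rank plus sparse structure. They also show that solving it for arbitrary marginals is equivalent to solving the inner problem for arbitrary potentials. We avoid this obstacle by proving that, for the given marginals, a much smaller set of potentials suffices. The method of \citet{NX} treats continuous marginals, but calls a global optimization oracle.

With a reference measure, \citet{GK} obtain a linear program for maxima of affine functions and empirical $\bar\mu$. \citet{DNV} find a closed formula for the worst case Average Value at Risk of a sum in a first order Wasserstein ball. We are not aware of an earlier guarantee without exponential dependence on $d$ for general smooth $f$.

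\subsubsection*{Model ambiguity and regularity}
That a large Wasserstein penalty makes the inner problem concave, when the marginals are free, is the idea of \citet{SND}; see also \citet{BMZ}. First order expansions for vanishing ambiguity are due to \citet{BDOW} and, under marginal constraints, to \citet{Sau}. Our results concern a fixed level of ambiguity.

Theorem~\ref{thm:reg} is in the spirit of the contraction theorem of \citet{Caf}, which bounds the Hessian of a two-marginal potential independently of the dimension. It needs no log-concavity, and the proof is different. \citet{Sch} combines prescribed marginals with Gaussian isoperimetry to bound integrals of second derivatives of Brenier potentials from below. Inequality \eqref{eq:kappa} is a comparison in the dispersive order, for which we refer to \citet{SS}.

\subsubsection*{Neural networks and optimization}
\citet{EKP} replace the supremum in \eqref{eq:dual} by a penalty which is averaged over a sampling measure. Rates for such regularizations were obtained by \citet{EN}; for power penalties their exponents deteriorate with the dimension. We keep the supremum and compute it. The training analysis uses the regret bound of \citet{Zin}. Hiding a random direction from an oracle is a classical route to lower bounds \citep{NY}. The work here lies in reaching the constant $\kappa_\infty$ while preserving all marginals.

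\section{Results}\label{sec:results}

\subsection{Regularity of the dual optimizers}

Throughout, $\E X_i^2\le\sigma^2$, and $\bar\mu_i$ has a density which is positive on an open interval $I_i$ and vanishes elsewhere. Its distribution function $F_i$ is then continuous and strictly increasing on $I_i$, and $Q_i$ is locally absolutely continuous. We fix a number $\kappa\in[0,\kappa(\bar\mu)]$ and set
\[
\beta:=(1-\kappa)\lambda+\ell .
\]
A pair $(X,Y)$, possibly on an enlarged probability space, is \emph{feasible} if $Y_i\sim\bar\mu_i$ for all $i$. Thus $\phi_\lambda(f)$ is the maximum of $\E[f(Y)-\lambda c(X,Y)]$ over feasible pairs. For Lipschitz $f$ it is attained, by weak compactness and uniform integrability. For Lipschitz $h$ the expectation equals $\E\Phi_h(X,Y)$, so that $D(h)\ge\phi_\lambda(f)$.

\begin{theorem}\label{thm:reg}
Let $f$ be $B$-Lipschitz in each variable, and let $f+\frac\ell2|\cdot|^2$ be convex in each variable. Then there are $3B$-Lipschitz functions $h_1^\star,\dots,h_d^\star:\R\to\R$ such that $D(h^\star)=\phi_\lambda(f)$ and
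\[
t\mapsto h_i^\star(t)+\tfrac\beta2t^2\quad\text{is convex for }i=1,\dots,d.
\]
\end{theorem}

\begin{proof}
1) Set $\Theta(x,y):=f(y)+\frac\ell2|y|^2+\lambda x\cdot y$ and fix an optimal pair $(X,Y)$. Since the second moments are prescribed, it maximizes $\E\Theta(X,Y)$, which is a transport problem with the $d+1$ marginals $\bar\mu,\bar\mu_1,\dots,\bar\mu_d$. The function $\Theta$ is continuous, and $|\Theta|$ is dominated by a sum of integrable functions of $x,y_1,\dots,y_d$. For such problems there is no duality gap and the dual is attained \citep[Section~2, in particular Theorem~2.21]{Kel}. Hence there are integrable Borel functions $\psi_0,\dots,\psi_d$ with values in $(-\infty,\infty]$ such that
\begin{equation}\label{eq:contact}
\Theta(x,y)\le\psi_0(x)+\sum_{i=1}^d\psi_i(y_i)\qquad\text{for all }x,y,
\end{equation}
with equality at $(X,Y)$ almost surely. For $i=1,\dots,d$ in turn, replace $\psi_i$ by the smallest function for which \eqref{eq:contact} holds. This preserves the almost sure equality. The new $\psi_i$ is a supremum of convex functions and is finite $\bar\mu_i$-almost everywhere, so it is convex and finite on $I_i$. Let $I:=I_1\times\dots\times I_d$, and let $\Gamma$ be the set of $(x,y)\in I\times I$ with equality in \eqref{eq:contact}. In steps 2) to 4) we treat $i=1$; the other indices are identical.

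2) Fix $a<b$ in $I_1$ and put $\Delta:=(\psi_1'(b+)-\psi_1'(a+))/\lambda\ge0$. For $z\in\R^{d-1}$ let $\Gamma_z$ be the set of all $(x_1,y_1)$ which arise from some $(x,y)\in\Gamma$ with $x_{-1}=z$. We claim that
\begin{equation}\label{eq:window}
(x_1,t),\,(x_1',t')\in\Gamma_z,\quad t>a,\quad t'\le b\qquad\Longrightarrow\qquad x_1'-x_1\le\Delta .
\end{equation}
Maximize out the other coordinates by setting
\[
G_z(t):=\sup_{y:\,y_1=t}\Big\{f(y)+\tfrac\ell2|y|^2+\lambda z\cdot y_{-1}-\sum_{j\ge2}\psi_j(y_j)\Big\}.
\]
This is a supremum of convex functions of $t$. If $\Gamma_z\ne\emptyset$, it is finite on $I_1$ by \eqref{eq:contact}. For $(x_1,t)\in\Gamma_z$, the function $G_z(\cdot)+\lambda x_1\,(\cdot)-\psi_1(\cdot)$ attains its maximum over $I_1$ at $t$.

If $t'<t$, adding the two maximality inequalities gives $(x_1-x_1')(t-t')\ge0$, so $x_1'\le x_1$. Otherwise $a<t\le t'\le b$, and the one-sided first order conditions read
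\[
\lambda x_1'\le\psi_1'(t'+)-G_z'(t'+),\qquad \lambda x_1\ge\psi_1'(t-)-G_z'(t-).
\]
By convexity $G_z'(t-)\le G_z'(t'+)$. Therefore $\lambda(x_1'-x_1)\le\psi_1'(t'+)-\psi_1'(t-)\le\lambda\Delta$, which proves \eqref{eq:window}.

3) We turn \eqref{eq:window} into a hedge. Using a regular conditional distribution, define the Borel function
\[
s(z):=\sup\big\{x_1\in\R:\ \P(X_1<x_1,\ Y_1>a\mid X_{-1}=z)=0\big\}\in[-\infty,\infty],
\]
and let $R:=X_1-s(X_{-1})$. Almost surely, $Y_1>a$ implies $R\ge0$ by the definition of $s$, and $Y_1\le b$ implies $R\le\Delta$ by \eqref{eq:window}. Since $Y_1\sim\bar\mu_1$, we get
\[
\P(R<0)\le F_1(a),\qquad \P(R\le\Delta)\ge F_1(b).
\]
Let $R_n$ be defined like $R$, with $s$ truncated to $[-n,n]$. Then $\P(R_n<0)\to\P(R<0)$ and $\P(R_n\le\Delta)\to\P(R\le\Delta)$. For $F_1(a)<u<u'<F_1(b)$ and large $n$, it follows that $Q_{R_n}(u)\ge0$ and $Q_{R_n}(u')\le\Delta$. Now \eqref{eq:kappa} gives $\Delta\ge\kappa(Q_1(u')-Q_1(u))$. Letting $u\downarrow F_1(a)$ and $u'\uparrow F_1(b)$ yields
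\[
\psi_1'(b+)-\psi_1'(a+)\ge\kappa\lambda(b-a).
\]
Thus, with $h_1^\star(t):=\psi_1(t)-\frac{\lambda+\ell}2t^2$, the function $h_1^\star(t)+\frac\beta2t^2$ is convex on $I_1$.

4) Let $(x,y),(x',y')\in\Gamma$ with $y_1'<y_1$. By \eqref{eq:contact}, exchanging $y_1$ and $y_1'$ cannot increase $\Theta(x,y)+\Theta(x',y')$. This gives $\lambda(x_1'-x_1)(y_1-y_1')\le2B(y_1-y_1')$. Hence every $(x,y)\in\Gamma$ satisfies
\[
F_1(y_1)=\P(Y_1<y_1)\le F_1(x_1+2B/\lambda),
\]
so that $y_1\le x_1+2B/\lambda$. By symmetry, $|y_1-x_1|\le2B/\lambda$. Any subgradient of $t\mapsto\Theta(x,(t,y_{-1}))$ at $y_1$ is a subgradient of $\psi_1$ at $y_1$, and it lies within $B$ of $\ell y_1+\lambda x_1$. It follows that $|(h_1^\star)'|\le3B$ almost everywhere on $I_1$, so $h_1^\star$ is $3B$-Lipschitz there.

5) Extend each $h_i^\star$ continuously to $\R$, with slope $-3B$ to the left of $I_i$ and $3B$ to the right. This preserves the Lipschitz and convexity properties. For $x\in I$, projecting $y$ onto the closure of $I$ does not decrease $\Phi_{h^\star}(x,y)$. On $I$, the function $\Phi_{h^\star}(x,\cdot)$ differs from $\Theta(x,\cdot)-\sum_{i\ge1}\psi_i$ by a constant. So $Y$ maximizes $\Phi_{h^\star}(X,\cdot)$ over $\R^d$ almost surely, and $D(h^\star)=\E\Phi_{h^\star}(X,Y)=\phi_\lambda(f)$.
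\end{proof}

Strictly below the threshold, the worst case model is a uniformly regular deformation of the reference model.

\begin{corollary}\label{cor:map}
Let $f\in\F(B,\ell,L)$ and $\gamma:=\kappa\lambda-\ell-L>0$. There is a $(\lambda/\gamma)$-Lipschitz map $T$ such that every optimal pair satisfies $Y=T(X)$. If $h$ is Lipschitz and all $h_i(t)+\frac\beta2t^2$ are convex, then $\Phi_h(x,\cdot)$ has a unique maximizer $T_h(x)$, and
\[
\E|T_h(X)-T(X)|^2\le\frac2\gamma\big(D(h)-\phi_\lambda(f)\big).
\]
\end{corollary}

\begin{proof}
As $\lambda-\beta-L=\gamma$, the function $\Phi_h(x,\cdot)$ is $\gamma$-strongly concave. The only term that couples $x$ and $y$ is $\lambda x\cdot y$, so the maximizer is unique and $(\lambda/\gamma)$-Lipschitz in $x$. For any optimal pair,
\[
D(h)-\phi_\lambda(f)=\E\big[\Phi_h(X,T_h(X))-\Phi_h(X,Y)\big]\ge\tfrac\gamma2\,\E|T_h(X)-Y|^2 .
\]
For $h=h^\star$ this gives $Y=T(X)$ with $T:=T_{h^\star}$. For general $h$ it gives the estimate.
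\end{proof}

\subsection{Approximation with neural networks}

Assume that $\ell+L\le\kappa\lambda$, so that $\beta\le\lambda-L$. Fix $K\ge1$, an integer $m\ge\lambda K/B$ and equally spaced knots $-K=t_0<\dots<t_m=K$. Let $\omega(t):=\int_0^t\max\{-K,\min\{u,K\}\}\,du$. Denote by $\NN$ the set of all $4B$-Lipschitz functions of the form
\[
t\mapsto\sum_{j=0}^mw_j(t-t_j)^+-(3B+\beta K)t-\beta\omega(t),\qquad w_j\ge0,\quad\sum_{j=0}^mw_j=6B+2\beta K .
\]
These are ReLU networks with one hidden layer, plus a fixed function. They have slope $-3B$ to the left of $-K$ and $3B$ to the right of $K$. We identify each of them with its derivative on $[-K,K]$, which makes $\NN$ a compact convex subset of $L^2([-K,K])$. It is nonempty by step 1) of the proof below.

Let $f=\max\{f_1,\dots,f_J\}$ with $f_1,\dots,f_J\in\F(B,\ell,L)$. For $h\in\NN^d$, the function $\Phi_h(x,\cdot)$ is a maximum of $J$ concave functions. Each of them attains its maximum in the box $\|y-x\|_\infty\le5B/\lambda$. Start from any $h^1\in\NN^d$ and repeat the following for $j=1,\dots,n$.
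\begin{enumerate}
\item Draw $X^j\sim\bar\mu$, independently of the past.
\item For each of the $J$ concave pieces of $\Phi_{h^j}(X^j,\cdot)$, run $k$ steps of projected supergradient ascent in this box, starting at $X^j$ with step size $1/(2\lambda\sqrt k)$. Let $Y^j$ be the best point found.
\item For each $i$, let $h_i^{j+1}$ be the projection onto $\NN$, in $L^2([-K,K])$, of
\[
t\mapsto(h_i^j)'(t)-\sqrt{K/n}\,\big(\eins_{\{Y_i^j\le t\}}-\eins_{\{X_i^j\le t\}}\big).
\]
\end{enumerate}
The outputs are $\hat\phi:=\frac1n\sum_j\Phi_{h^j}(X^j,Y^j)$ and $\hat h:=\frac1n\sum_jh^j$.

\begin{theorem}\label{thm:alg}
Let $\ell+L\le\kappa\lambda$ and $f\in\F^J(B,\ell,L)$. Then $D(\hat h)\ge\phi_\lambda(f)$ and
\[
\E|\hat\phi-\phi_\lambda(f)|+\E\big[D(\hat h)-\phi_\lambda(f)\big]
\le Cd\Big(\frac Km+\max_i\E(|X_i|-K)^++\sqrt{\frac Kn}+\frac1{\sqrt k}\Big),
\]
where $C$ depends only on $B$, $\sigma$ and a positive lower bound for $\lambda$. In particular, the expected error $\varepsilon d$ is reached with $O(\varepsilon^{-3})$ samples and $O(J\varepsilon^{-5})$ evaluations of the functions $f_1,\dots,f_J$ and their gradients, uniformly in $d$.
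\end{theorem}

\begin{proof}
1) We approximate the functions $h_i^\star$ of Theorem~\ref{thm:reg} from above. Let $H_i$ agree with $h_i^\star$ on $[-K,K]$ and continue with slopes $-3B$ on the left and $3B$ on the right. Then $0\le H_i(t)-h_i^\star(t)\le6B(|t|-K)^+$. The function $H_i+\beta\omega$ is convex, and it is affine on each side of $[-K,K]$. Replace it by its linear interpolant between the knots, subtract $\beta\omega$, and call the result $h_i^\circ$.

Convexity gives $h_i^\circ\ge H_i$. On each cell, $(h_i^\circ)'$ differs from the mean of $H_i'$ by at most $\beta K/m\le B$. So $h_i^\circ\in\NN$ up to an additive constant, which does not affect $\Phi$. Since $h_i^\circ$ and $H_i$ agree at the knots, $h_i^\circ-H_i\le7BK/m$. From $h^\circ\ge h^\star$ we obtain
\begin{equation}\label{eq:approx}
D(h^\circ)-\phi_\lambda(f)\le\sum_i\E(h_i^\circ-h_i^\star)(X_i)\le7Bd\Big(\frac Km+\max_i\E(|X_i|-K)^+\Big).
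\end{equation}

2) The box has Euclidean radius $5B\sqrt d/\lambda$, and on it the supergradients have norm at most $10B\sqrt d$. The error of the projected supergradient method after $k$ steps is at most the product of these numbers divided by $\sqrt k$ \citep[Theorem~3.2]{Bub}. With $\Lambda(h,x):=\sup_y\Phi_h(x,y)$, this gives
\begin{equation}\label{eq:inner}
\hat\phi\ge\frac1n\sum_j\Lambda(h^j,X^j)-\frac{50B^2d}{\lambda\sqrt k}.
\end{equation}

3) The map $h\mapsto\Phi_h(X^j,Y^j)$ is affine on $\NN^d$. Its gradient has the components $\eins_{\{Y_i^j\le t\}}-\eins_{\{X_i^j\le t\}}$, so its squared norm is at most $g:=5Bd/\lambda$. The squared diameter of $\NN^d$ is at most $\Delta:=128B^2Kd$. Projected gradient descent with step size $\eta$ has average regret at most $\Delta/(2\eta n)+\eta g/2$ against every fixed point, for any sequence of such losses \citep{Zin}. With $\eta=\sqrt{K/n}$ we get
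\begin{equation}\label{eq:regret}
\hat\phi\le\frac1n\sum_j\Phi_{h^\circ}(X^j,Y^j)+Cd\sqrt{K/n}\le\frac1n\sum_j\Lambda(h^\circ,X^j)+Cd\sqrt{K/n}.
\end{equation}

4) For $h\in\NN^d$ we have $0\le\Lambda(h,x)-f(x)\le25B^2d/(2\lambda)$, and $f(X)$ has standard deviation at most $B\sigma d$. Hence the martingale averages
\[
M_1:=\frac1n\sum_j\big(\Lambda(h^j,X^j)-D(h^j)\big),\qquad M_2:=\frac1n\sum_j\big(\Lambda(h^\circ,X^j)-D(h^\circ)\big)
\]
have $L^2$-norm at most $Cd/\sqrt n$. By \eqref{eq:inner}, \eqref{eq:regret} and the convexity of $D$,
\[
D(\hat h)+M_1-Cd/\sqrt k\ \le\ \hat\phi\ \le\ D(h^\circ)+M_2+Cd\sqrt{K/n}.
\]
Together with \eqref{eq:approx} and $D(\hat h)\ge\phi_\lambda(f)$, this proves the estimate. Finally, $\E(|X_i|-K)^+\le\sigma^2/K$, so we may take $K$, $m$, $n$, $k$ of the orders $\varepsilon^{-1}$, $\varepsilon^{-2}$, $\varepsilon^{-3}$, $\varepsilon^{-2}$.
\end{proof}

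\begin{remark}
If $J=1$ and $\ell+L<\kappa\lambda$, Corollary~\ref{cor:map} applies to $\hat h$. The trained networks then also deliver the worst case model: the mean squared distance between $T_{\hat h}(X)$ and $T(X)$ is at most $2\varepsilon/\gamma$ per risk.
\end{remark}

\subsection{A matching lower bound}

A \emph{factor model} consists of a random probability measure $Z$ on $\R$ and risks $X_1,X_2,\dots$ which, given $Z$, are independent with distribution $Z$. By de Finetti's theorem, every infinite exchangeable sequence is of this form. The model is \emph{continuous} if the law of $Z$ has no atoms. We keep the assumptions on the marginal and write $Q$ for its quantile function. The reference measure $\bar\mu^d$ is the law of $(X_1,\dots,X_d)$. The numbers $\kappa(\bar\mu^d)$ are nonincreasing in $d$, and we denote their limit by $\kappa_\infty$.

An algorithm may be randomized, knows $\bar\mu^d$, and has unlimited computing power. It learns about a smooth function $f$ through adaptive \emph{queries}. A query at $y\in\R^d$ returns $f(y)$ and all derivatives of $f$ at $y$.

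\begin{theorem}\label{thm:lower}
Consider a factor model which is continuous or satisfies $\kappa_\infty=1$. Let $\ell,L>0$ and $\ell+L>\kappa_\infty\lambda$. Then there are $B,\varepsilon,c_0>0$ such that the following holds for all large $d$. Suppose that an algorithm approximates $\phi_\lambda(f)$ within $\varepsilon d$, with probability at least $2/3$, for every smooth $f$ such that
\[
|\partial_if|\le B\quad(i=1,\dots,d),\qquad-\ell\,\Id\le\nabla^2f\le L\,\Id .
\]
Then it makes at least $\exp(c_0d)$ queries in the worst case.
\end{theorem}

Two lemmas prepare the proof. Call $S$ a \emph{smooth hedge} if $S=s(\int\chi\,dZ)$ for some $k$ and some smooth, compactly supported functions $\chi:\R\to\R^k$ and $s:\R^k\to\R$. Every Borel function of $Z$ is a limit in probability of smooth hedges. Indeed, countably many integrals $\int\chi\,dZ$ generate $\sigma(Z)$, so this follows from truncation, martingale convergence and the density of $C_c^\infty(\R^k)$ in $L^1$.

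\begin{lemma}\label{lem:hedge}
In the setting of Theorem~\ref{thm:lower}, let $\kappa'>\kappa_\infty$. There are a smooth hedge $S$ and $u_0\in(0,1)$ such that, for $R:=X_1-S$, the functions $Q$ and $Q_R$ are differentiable at $u_0$ and $0\le Q_R'(u_0)<\kappa'Q'(u_0)$.
\end{lemma}

\begin{proof}
It suffices to find a smooth hedge and $u<u'$ with
\begin{equation}\label{eq:violate}
Q_R(u')-Q_R(u)<\kappa'\big(Q(u')-Q(u)\big).
\end{equation}
Since $Q_R$ is monotone and $Q$ is locally absolutely continuous, this implies $\int_u^{u'}Q_R'<\kappa'\int_u^{u'}Q'$, and the claim follows. If $\kappa_\infty=1$, take $S=0$.

Now let the model be continuous. By the definition of $\kappa_\infty$, inequality \eqref{eq:violate} holds for some $R_0=X_1-S_0$, where $S_0$ is a function of finitely many of $X_2,X_3,\dots$ Moving $u$ and $u'$ slightly to the left, we may assume that they are continuity points of $Q_{R_0}$. Then \eqref{eq:violate} holds for all $R$ whose law is weakly close to that of $R_0$.

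Partition the Polish space of probability measures on $\R$ into countably many Borel cells of diameter at most $1/n$. Since the law of $Z$ has no atoms, there is a Borel function $s_n$ such that $s_n(Z)$ and $S_0$ have the same conditional law on every cell of positive probability. Then $(Z,s_n(Z))\to(Z,S_0)$ in law. For bounded Lipschitz $g$, the map $(z,t)\mapsto\int g(x-t)\,z(dx)$ is bounded and continuous. As $X_1$ and $S_0$ are independent given $Z$, it follows that $X_1-s_n(Z)\to R_0$ in law. Finally, approximate $s_n(Z)$ in probability by smooth hedges.
\end{proof}

The second lemma shows that a function with almost no curvature can apply a smooth hedge to a fixed fraction of the risks.

\begin{lemma}\label{lem:sensor}
Let $S=s(\int\chi\,dZ)$ be a smooth hedge. For $M\ge2$ and $d\ge M^4$, put $N:=2\lfloor d/M^3\rfloor$ and
\[
A(y):=NM\tanh\Big(\frac1{NM}\sum_{i\le N}y_i\Big)\ s\Big(\frac1{d-N}\sum_{j>N}\chi(y_j)\Big).
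\]
There is a constant $C$, independent of $M$ and $d$, such that $|\partial_iA|\le\max\{\|s\|_\infty,C/M\}$, $\|\nabla^2A\|\le C/M$, and every feasible pair satisfies
\begin{equation}\label{eq:sensor}
\E\Big|A(Y)-S\sum_{i\le N}Y_i\Big|\le\frac{CN}M+\frac C{M^2}\sum_{j>N}\E|X_j-Y_j| .
\end{equation}
\end{lemma}

\begin{proof}
Write $A(y)=N\zeta(\bar y)\,\tilde s(y)$, where $\zeta(t)=M\tanh(t/M)$, $\bar y=\frac1N\sum_{i\le N}y_i$, and $\tilde s$ is the last factor. We have $|\zeta|\le M$, $|\zeta'|\le1$, $|\zeta''|\le1/M$ and $|\nabla\bar y|=N^{-1/2}$. Since $N\le d/4$, also $|\partial_j\tilde s|\le C/d$ and $\|\nabla^2\tilde s\|\le C/d$. This gives the bound on $\partial_iA$, as well as
\[
\|\nabla^2A\|\le C\big(1/M+\sqrt{N/d}+MN/d\big)\le C/M.
\]
Next, $|\zeta(t)-t|\le t^2/M$ and $\E\bar Y^2\le\sigma^2$. By conditional independence, $\E|\tilde s(X)-S|\le C/\sqrt d$. Moreover $|\tilde s(Y)-\tilde s(X)|\le\frac Cd\sum_{j>N}|X_j-Y_j|$. Inserting these bounds into
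\[
A(Y)-NS\bar Y=NS\big(\zeta(\bar Y)-\bar Y\big)+N\zeta(\bar Y)\big(\tilde s(Y)-S\big)
\]
yields \eqref{eq:sensor}, because $M/\sqrt d\le1/M$ and $NM/d\le2/M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
1) Choose $\ell'\in(0,\ell)$, $L'\in(0,L)$ and $\kappa'>\kappa_\infty$ with $\ell'+L'>\kappa'\lambda$. Take $S$, $R$ and $u_0$ from Lemma~\ref{lem:hedge}, and set
\[
y_0:=Q(u_0),\qquad p:=1/Q'(u_0),\qquad\kappa_0:=p\,Q_R'(u_0)<\kappa' .
\]
Fix three smooth functions on $\R$:
\begin{itemize}
\item $w$ is supported in $[-1,1]$ and $\int w^2=1$. We put $W(t):=\int_{-\infty}^tw$, so that $|W|\le\sqrt2$.
\item $q$ satisfies $-\ell'\le q''\le0$, with $q''=-\ell'$ on $[y_0-1,y_0+1]$, and $q''$ has compact support.
\item $\Psi$ is even and vanishes on $[-z_0,z_0]$ for some $z_0>0$. Further, $0\le\Psi''\le\ell'+L'$, $\Psi''$ is supported in $[-2,2]$, and $\Psi(1)>\kappa'\lambda/2$. This is possible because $\ell'+L'>\kappa'\lambda$.
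\end{itemize}
For $b>0$ let $G(a,b):=b\,\Psi(a/b)$. With $z=a/b$,
\[
\nabla G=\big(\Psi'(z),\ \Psi(z)-z\Psi'(z)\big),\qquad\nabla^2G=\frac{\Psi''(z)}b\,(1,-z)\otimes(1,-z).
\]
In particular, $G$ is Lipschitz.

We shall choose $\eta\in(0,1)$, $\delta\in(0,1)$ and $M$ in this order, and then let $d$ be large. Constants $C$ depend on none of these four. The symbol $o(1)$ denotes terms which do not depend on $M$ or $d$, and which vanish as $\delta\to0$ for fixed $\eta$.

2) Take $N$ and $A$ from Lemma~\ref{lem:sensor} and write $t_i:=(y_i-y_0)/\delta$. For $v\in\{-1,1\}^N$ define
\begin{gather*}
a_v(y):=\frac1{\eta N}\sum_{i\le N}v_iW(t_i),\qquad b(y):=\delta^2+\frac1N\sum_{i\le N}w(t_i)^2,\qquad g_v:=N\eta^2\delta^2\,G(a_v,b),\\
f_0(y):=\sum_{i\le N}q(y_i)-\lambda A(y),\qquad f_v:=f_0+g_v .
\end{gather*}
We have $|\partial_ig_v|\le C$, so the partial derivatives of $f_0$ and $f_v$ are bounded by a constant $B$. Let $z=a_v/b$, and let $e\in\R^d$ have the entries $e_i=w(t_i)(v_i-2\eta zw'(t_i))$ for $i\le N$ and $e_i=0$ otherwise. The chain rule gives
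\[
\nabla^2g_v=\frac{\Psi''(z)}{Nb}\,e\otimes e+N\eta^2\delta^2\big(\partial_aG\,\nabla^2a_v+\partial_bG\,\nabla^2b\big).
\]
The second term is diagonal, with entries bounded by $C\eta$. If $\Psi''(z)\ne0$, then $|z|\le2$ and hence $|e|^2\le(1+C\eta)Nb$. Let $P$ be the projection onto the coordinates $i\le N$ with $|t_i|\le1$. Since $Pe=e$,
\[
-C\eta\,\Id\le\nabla^2g_v\le(\ell'+L')P+C\eta\,\Id .
\]
The Hessian of $\sum_{i\le N}q(y_i)$ lies between $-\ell'\,\Id$ and $-\ell'P$. For small $\eta$ and large $M$, the Hessians of $f_0$ and of all $f_v$ therefore lie between $-\ell\,\Id$ and $L\,\Id$.

3) Put $R_i:=X_i-S$ and $V:=\E q(X_1)-\lambda\E X_1^2+\lambda\int_0^1Q_R(u)Q(u)\,du$. For a feasible pair and $i\le N$,
\begin{equation}\label{eq:single}
\E\Big[q(Y_i)-\lambda SY_i-\frac\lambda2(X_i-Y_i)^2\Big]=\E q(X_1)-\lambda\E X_1^2+\lambda\E[R_iY_i]\le V,
\end{equation}
because the comonotone coupling maximizes the covariance. For $j>N$ we use $CM^{-2}|X_j-Y_j|\le\frac12(X_j-Y_j)^2+C^2M^{-4}$. As $dM^{-4}\le CN/M$, inequality \eqref{eq:sensor} yields
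\begin{equation}\label{eq:upper}
\phi_\lambda(f_0)\le N(V+C/M).
\end{equation}

4) We now construct a feasible pair which benefits from $g_v$. For small $\eta$, the maps $t\mapsto t\mp\eta w(t)$ are increasing diffeomorphisms. Their inverses $\tau_\pm$ equal the identity outside $[-1,1]$. They satisfy $\tau_\pm(t)-t=\pm\eta w(\tau_\pm(t))$, and by substitution
\begin{equation}\label{eq:preserve}
\frac12\sum_\pm\int_{-1}^1g(\tau_\pm(t))\,dt=\int_{-1}^1g(t)\,dt\qquad\text{for bounded Borel }g.
\end{equation}
Since $2t(t-\tau_\pm)=(t-\tau_\pm)^2+t^2-\tau_\pm^2$, applying \eqref{eq:preserve} to $w^2$ and to $t^2$ gives
\begin{equation}\label{eq:half}
\frac12\sum_\pm\int_{-1}^1t\,\big(t-\tau_\pm(t)\big)\,dt=\frac{\eta^2}2 .
\end{equation}
Randomizing independently at the atoms of $R$, write $R_i=Q_R(U_i)$, where each $U_i$ is standard uniform and the $U_i$ are i.i.d.\ given $Z$. Let $\delta$ be so small that $u_0\pm2p\delta\in(0,1)$, and set
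\[
\theta_i:=\frac{U_i-u_0}{p\delta},\qquad Y_i^\pm:=Q\big(u_0+p\delta\,\tau_\pm(\theta_i)\big).
\]
Let $\xi$ be a fair random sign, independent of everything else. For $i\le N$ put $Y_i:=Y_i^+$ if $\xi v_i=1$ and $Y_i:=Y_i^-$ otherwise. For $j>N$ put $Y_j:=X_j$. By \eqref{eq:preserve}, the pair $(X,Y)$ is feasible.

Differentiability at $u_0$ gives, uniformly for $|t|\le2$,
\begin{equation}\label{eq:zoom}
\frac{Q(u_0+p\delta t)-y_0}\delta=t+o(1),\qquad\frac{Q_R(u_0+p\delta t)-Q_R(u_0)}\delta=\kappa_0t+o(1).
\end{equation}
The difference $Q(U_i)-Y_i$ has mean zero and vanishes unless $|\theta_i|\le1$. By \eqref{eq:half} and \eqref{eq:zoom},
\[
\E\big[R_i(Q(U_i)-Y_i)\big]=\E\big[(R_i-Q_R(u_0))(Q(U_i)-Y_i)\big]=p\delta^3\eta^2\big(\kappa_0/2+o(1)\big).
\]
With \eqref{eq:sensor} and the equality in \eqref{eq:single}, we obtain
\begin{equation}\label{eq:loss}
\E\big[f_0(Y)-\lambda c(X,Y)\big]\ge N\Big(V-\frac CM-p\delta^3\eta^2\Big(\frac{\kappa'\lambda}2+o(1)\Big)\Big).
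\end{equation}

5) Call $v$ \emph{balanced} if $|\sum_iv_i|\le3\sqrt N$. With $t^\pm:=(Y_1^\pm-y_0)/\delta$, define
\[
a^*:=\E\Big[\frac{W(t^+)-W(t^-)}{2\eta}\,\Big|\,Z\Big],\quad
b^*:=\E\Big[\frac{w(t^+)^2+w(t^-)^2}2\,\Big|\,Z\Big],\quad
\bar w:=\E[w(\theta_1)^2\mid Z].
\]
Given $Z$ and $\xi$, the summands of $a_v(Y)$ and $b(Y)$ are bounded and independent. Uniformly over balanced $v$, the vector $(a_v(Y),b(Y))$ therefore converges in $L^1$ to $(\xi a^*,b^*+\delta^2)$ as $d\to\infty$.

Consider the three integrands above. For small $\delta$ they all vanish on $\{|\theta_1|>2\}$, since there $t^+=t^-$ and $|t^\pm|>1$. The complement has probability $4p\delta$. On it, \eqref{eq:zoom} gives $|t^\pm-\theta_1\mp\eta w(\theta_1)|\le C\eta^2+o(1)$, so the first two integrands are within $C\eta+o(1)$ of $w(\theta_1)^2$. Consequently
\[
\E|a^*-\bar w|+\E|b^*-\bar w|\le p\delta\,(C\eta+o(1)),\qquad\E\bar w=p\delta .
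\]
The function $G$ is Lipschitz and even in $a$, and $G(\bar w+\delta^2,\bar w+\delta^2)=\Psi(1)(\bar w+\delta^2)$. Hence
\[
\E\,G(\xi a^*,b^*+\delta^2)\ge p\delta\big(\Psi(1)-C\eta-o(1)\big).
\]
Combining this with \eqref{eq:upper} and \eqref{eq:loss}, we find
\[
\liminf_{d\to\infty}\ \min_{v\text{ balanced}}\frac{\phi_\lambda(f_v)-\phi_\lambda(f_0)}N\ \ge\ p\delta^3\eta^2\Big(\Psi(1)-\frac{\kappa'\lambda}2-C\eta-o(1)\Big)-\frac CM .
\]
Choose $\eta$, then $\delta$, then $M$ such that the right hand side is positive. Since $N/d\to2/M^3$, there is $\varepsilon>0$ such that, for large $d$,
\begin{equation}\label{eq:gap}
\phi_\lambda(f_v)>\phi_\lambda(f_0)+2\varepsilon d\qquad\text{for all balanced }v.
\end{equation}

6) Let $v$ be uniformly distributed. By Chebyshev's inequality, it is balanced with probability at least $8/9$. For fixed $y$, the functions $f_v$ and $f_0$ agree near $y$ unless $|a_v(y)|\ge z_0\delta^2$. By Hoeffding's inequality, this event has probability at most $p_d:=2\exp(-\eta^2z_0^2\delta^4N/4)$.

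Take an algorithm as in the theorem which makes at most $n$ queries. Run it on $f_0$ and on $f_v$ with the same random seed, independent of $v$. Its queries on $f_0$ do not depend on $v$. So with probability at least $8/9-np_d$, the vector $v$ is balanced and the two runs coincide. By \eqref{eq:gap}, one of the two answers is then wrong. Hence $8/9-np_d\le2/3$, that is, $n\ge2/(9p_d)$. This grows exponentially in $d$.
\end{proof}

Since $\kappa(\bar\mu^d)\ge\kappa_\infty$, Theorems~\ref{thm:alg} and~\ref{thm:lower} together answer the question from the introduction.

\begin{corollary}\label{cor:main}
Consider a factor model which is continuous or satisfies $\kappa_\infty=1$, and let $\ell,L,\lambda>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $\ell+L\le\kappa_\infty\lambda$.
\item[(b)] For all $B,\varepsilon>0$, the value $\phi_\lambda(f)$ can be approximated within $\varepsilon d$ with probability at least $2/3$, for all smooth $f\in\F(B,\ell,L)$, by a number of queries which is bounded in $d$.
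\item[(c)] The same is possible with $\exp(o(d))$ queries.
\end{itemize}
\end{corollary}

\section{Implementation}\label{sec:impl}

We discuss three practical points: other formulations of the problem, the cost function, and the amount of computation.

\subsection{Risk measures and distance constraints}

For $\alpha\in(0,1)$, recall that $\mathrm{AVaR}_\alpha(V)=\min_{\tau\in\R}\{\tau+\frac1{1-\alpha}\E(V-\tau)^+\}$.

\begin{corollary}\label{cor:variants}
Let $f\in\F^J(B,\ell,L)$. Each of the following maxima over feasible pairs can be computed with expected error $\varepsilon d$. The required number of samples and of function and gradient evaluations is polynomial in $1/\varepsilon$ and does not depend on $d$.
\begin{itemize}
\item[(a)] $\max\{\mathrm{AVaR}_\alpha(f(Y))-\lambda\E c(X,Y)\}$, provided that $\ell+L\le(1-\alpha)\kappa\lambda$.
\item[(b)] $\max\{\E f(Y):\E c(X,Y)\le\rho\}$, provided that $0\le\rho\le\rho_0$. Here $\rho_0$ is the transport cost of an optimal pair for $\phi_{\lambda_0}(f)$, and $\lambda_0>0$ satisfies $\ell+L\le\kappa\lambda_0$.
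\end{itemize}
\end{corollary}

\begin{proof}
(a) We may assume that $f(0)=0$. The laws of feasible pairs form a weakly compact convex set. By Sion's minimax theorem, the value equals $\inf_\tau\phi_\lambda(f^\tau)$ with $f^\tau:=\tau+(f-\tau)^+/(1-\alpha)$. The function $f^\tau$ belongs to $\F^{J+1}$ with all three parameters divided by $1-\alpha$, so Theorem~\ref{thm:alg} applies to it. The map $\tau\mapsto\phi_\lambda(f^\tau)$ is Lipschitz with constant $1/(1-\alpha)$, and
\[
\phi_\lambda(f^0)\le\frac{B\sigma d}{1-\alpha},\qquad\phi_\lambda(f^\tau)\ge\max\Big\{\tau,\frac{-B\sigma d-\alpha\tau}{1-\alpha}\Big\}.
\]
Hence it suffices to evaluate $O(1/\varepsilon)$ grid points in an interval of length $O(d)$. We do so with an expected error of order $\varepsilon d$ divided by the number of points.

(b) By \citet[Corollary~1]{EKP}, the value equals $\inf_{\lambda\ge0}\{\lambda\rho+\phi_\lambda(f)\}$. The optimal pair for $\lambda_0$ shows that $\phi_\lambda(f)\ge\phi_{\lambda_0}(f)+(\lambda_0-\lambda)\rho_0$. As $\rho\le\rho_0$, we may restrict the infimum to $\lambda\ge\lambda_0$. Since $0\le\phi_\lambda(f)-\E f(X)\le B^2d/(2\lambda)$, the further restriction $\lambda\le\lambda_0+1/\varepsilon$ costs $O(\varepsilon d)$. Every feasible pair has $\E c(X,Y)\le2\sigma^2d$, so the objective is $O(d)$-Lipschitz in $\lambda$. Proceed as in (a), with $O(\varepsilon^{-2})$ grid points.
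\end{proof}

By the Cauchy--Schwarz inequality, $\rho_0\ge(\phi_{\lambda_0}(f)-\E f(X))^2/(2B^2d)$. So if ambiguity raises the penalized value by a fixed amount per risk, then (b) covers radii of order $d$.

\subsection{Choice of the cost function}\label{ssec:cost}

Most experiments of \citet{EKP} use the cost $\|x-y\|_1$ or a weighted version of it. For general $f$, this cost leads directly from a trivial problem to an intractable one. The proof is in Appendix~\ref{app:l1}.

\begin{proposition}\label{prop:l1}
Consider a continuous factor model, and define $\phi_\lambda$ with $c(x,y)=\|x-y\|_1$. If $B\le\lambda$, then $\phi_\lambda(f)=\E f(X)$ whenever all $|\partial_if|\le B$. If $B>\lambda$, then the conclusion of Theorem~\ref{thm:lower} holds with this $B$, for all $\ell,L>0$.
\end{proposition}

This concerns functions that are accessed through queries. It does not exclude explicit solutions for special functions, such as those of \citet{DNV}.

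\subsection{Runtime}

Apart from the evaluations of $f_1,\dots,f_J$ and their gradients, all updates in the algorithm act on the risks separately. One projection is a convex quadratic program in $m+1$ weights. At fixed $\varepsilon$, the remaining work is therefore linear in $d$. Replacing $\varepsilon$ by $\varepsilon/d$ gives an absolute error $\varepsilon$ with polynomially many evaluations and quadratic programs. Only a lower bound for $\kappa(\bar\mu)$ has to be known.

\section{Examples}\label{sec:ex}

\subsection{Gaussian and log-concave risks}

Adding an independent random variable to one with a log-concave density does not decrease any interquantile range \citep[Theorem~3.B.7]{SS}. Hence $\kappa(\bar\mu)=1$ for independent log-concave risks, for instance for the independence copula. If these risks are identically distributed, the exact threshold is $\ell+L=\lambda$.

If $\bar\mu$ is Gaussian with invertible covariance matrix $\Sigma$, then $X_i-\E[X_i\mid X_{-i}]$ is independent of $X_{-i}$ and normal with variance $1/(\Sigma^{-1})_{ii}$. By the same fact, the conditional expectation is the best hedge in \eqref{eq:kappa}, and
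\[
\kappa(\bar\mu)=\min_i\big(\Sigma_{ii}(\Sigma^{-1})_{ii}\big)^{-1/2}.
\]
Consider the one-factor model $X_i=\sqrt r\,G_0+\sqrt{1-r}\,G_i$, with $r\in[0,1)$ and independent standard normal $G_0,G_1,\dots$ The conditional variance of $X_1$ given $X_2,\dots,X_d$ decreases to $1-r$, so $\kappa_\infty=\sqrt{1-r}$. By Corollary~\ref{cor:main}, the exact threshold is $\ell+L=\lambda\sqrt{1-r}$.

In this model the regularity in Corollary~\ref{cor:map} breaks down at the same point. Above the threshold, take $f_v$ from the proof of Theorem~\ref{thm:lower} with $\sum_iv_i=0$. By \eqref{eq:gap}, every optimal pair has $\E g_v(Y)>2\varepsilon d$. As $G(a,b)\le C|a|$, it follows that $\E|a_v(Y)|$ is bounded away from zero in $d$. Suppose that all optimal pairs satisfy $Y=T(X)$ for one Lipschitz map $T$. A permutation of the first $N$ coordinates which maps $v$ to $-v$ preserves $f_v$ and $\bar\mu^d$, so it commutes with $T$. Therefore $\E[a_v(Y)\mid G_0]=0$. The function $a_v$ has Lipschitz constant $O(d^{-1/2})$, and the Gaussian Poincar\'e inequality gives $\E a_v(Y)^2=O(\mathrm{Lip}(T)^2/d)$. So $\mathrm{Lip}(T)$ is at least of order $\sqrt d$.

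\subsection{Distances on the level of copulas}\label{ssec:copula}

\citet{GK} suggest measuring distances after a transformation to uniform marginals. For a factor model with standard uniform marginals, let $\|Z\|_\infty$ be the essential supremum of the density of $Z$, and $\infty$ if there is no density. We show in Appendix~\ref{app:copula} that
\begin{equation}\label{eq:copula}
\kappa_\infty=\frac1{\E\|Z\|_\infty}.
\end{equation}
Factor copulas with uniformly bounded conditional densities thus have a tractable regime.

For the Gaussian one-factor copula with $r\in(0,1)$, the conditional density at the point with normal score $x$ is
\[
\frac1{\sqrt{1-r}}\exp\Big(\frac{x^2}2-\frac{(x-\sqrt r\,G_0)^2}{2(1-r)}\Big).
\]
Its maximum is $(1-r)^{-1/2}\exp(G_0^2/2)$, which has infinite mean. Hence $\kappa_\infty=0$. On the uniform scale, this copula suffers from the curse of dimensionality for all $\ell,L,\lambda>0$, at a sufficiently small fixed accuracy. On the scale of normal scores it does not, as long as $\ell+L\le\lambda\sqrt{1-r}$.

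\appendix
\section{Appendix}

\subsection{Proof for Section~\ref{ssec:cost}}\label{app:l1}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
If $B\le\lambda$, then $f(y)-\lambda\|x-y\|_1\le f(x)$, which gives the first claim. Let $B>\lambda$. Choose an event $E\in\sigma(Z)$ with $0<\P(E)<1$. Since $X_1$ is not constant, we may assume, after exchanging $E$ and $E^c$ if necessary, that for some $y_-<y_+$ the events $E\cap\{X_i<y_-\}$ and $E^c\cap\{X_i>y_+\}$ have positive probability. Put $S_0:=\eins_E-\eins_{E^c}$.

Thin these two events, independently for each $i$, so that both have the same probability $p>0$. On each of the thinned events, let $X_i'$ be a fresh draw from the conditional law of $X_i$ given the other one. Elsewhere let $X_i':=X_i$. Then $X_i'\sim X_i$, the pairs $(X_i,X_i')$ are i.i.d.\ given $Z$, and
\begin{equation}\label{eq:free}
S_0\,y-|X_i-y|\le S_0X_i\quad\text{for all }y\in\R,\quad\text{with equality for }y\in\{X_i,X_i'\}.
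\end{equation}
Let $W:\R\to[0,1]$ be smooth, with $W=0$ to the left of $y_-$ and $W=1$ to the right of $y_+$. Then $a^*:=\frac12\E[W(X_1')-W(X_1)\mid Z]$ satisfies $\E|a^*|=p$. Let $\Psi\ge0$ be smooth and even, with zero set $[-p/2,p/2]$. Then $\E\Psi(a^*)>0$.

Given $\delta>0$, choose a smooth hedge with $\|s\|_\infty\le1$ and $\|S-S_0\|_{L^2}\le\delta$. Take $A$ from Lemma~\ref{lem:sensor} and set
\[
f_0:=\lambda A,\qquad f_v(y):=f_0(y)+\eta N\,\Psi\Big(\frac1N\sum_{i\le N}v_iW(y_i)\Big).
\]
The added term has partial derivatives and Hessian of order $\eta$. So $f_0$ and all $f_v$ satisfy the required bounds if $\eta$ is small and $M$ is large.

For large $M$, the last term in \eqref{eq:sensor} is dominated by the transport cost of the coordinates $j>N$. With \eqref{eq:free} and $V:=\lambda\E[S_0X_1]$, we get
\[
\phi_\lambda(f_0)\le N(V+\lambda\sigma\delta+C_\delta/M).
\]
For balanced $v$ and an independent fair sign $\xi$, put $Y_i:=X_i'$ if $i\le N$ and $\xi v_i=1$, and $Y_i:=X_i$ otherwise. This pair is feasible, and $\frac1N\sum_{i\le N}v_iW(Y_i)\to\xi a^*$ in $L^1$, uniformly over balanced $v$. By \eqref{eq:sensor} and \eqref{eq:free},
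\[
\phi_\lambda(f_v)\ge N\big(V-\lambda\sigma\delta-C_\delta/M+\eta\,\E\Psi(a^*)\big)-o(d).
\]
Choosing $\eta$, $\delta$, $M$ in this order gives \eqref{eq:gap}. Step 6) of the proof of Theorem~\ref{thm:lower} now applies with $p_d=2\exp(-p^2N/8)$.
\end{proof}

\subsection{Proof for Section~\ref{ssec:copula}}\label{app:copula}

\begin{proof}[Proof of \eqref{eq:copula}]
For uniform marginals and $\kappa>0$, inequality \eqref{eq:kappa} says that $R$ has a density bounded by $1/\kappa$. Conditioning on $Z$ and $X_2,\dots,X_d$ shows that $X_1-s(X_2,\dots,X_d)$ falls into an interval of length $t$ with probability at most $t\,\E\|Z\|_\infty$. Hence $\kappa_\infty\ge1/\E\|Z\|_\infty$.

Conversely, let $\kappa_\infty>0$. The measure $Z$ is the almost sure limit of the empirical measures of $X_2,X_3,\dots$ So every Borel function $S$ of $Z$ is a limit in probability of functions of $X_2,\dots,X_d$. Density bounds pass to weak limits, which gives $\E Z((S,S+t])\le t/\kappa_\infty$. Selecting nearly optimal rational values of $S$, we obtain
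\[
\E\Big[\sup_{x\in\mathbb{Q}}\frac{Z((x,x+t])}t\Big]\le\frac1{\kappa_\infty}.
\]
As $t\downarrow0$, the lower limit of the supremum is at least $\|Z\|_\infty$, as one sees by covering any interval with intervals of length $t$. Fatou's lemma gives $\E\|Z\|_\infty\le1/\kappa_\infty$.
\end{proof}

\end{document}
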